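# A Counterexample and a Corrected Convergence Theorem for Mendelssohn's Iterative Aggregation Procedure

Claude

*Autonomous unpublished manuscript*

Mendelssohn [1982] asserts that his iterative aggregation procedure converges, at least along a subsequence, to optimal primal and dual solutions of a finite discounted Markov decision process (MDP). A two-state example shows that this theorem is false. A corrected theorem is given an elementary proof under his hypotheses (nonnegative costs, fixed partitions, a positive start and a solvable first master problem), with explicit conventions for weights that vanish. After finitely many iterations the procedure solves the linear program restricted to value vectors proportional to the starting vector on each block of states. His conclusion therefore holds when only actions are aggregated. Replacing two steps of the procedure gives primal and dual convergence for all fixed partitions and positive starts.

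---

AGGREGATION replaces a large Markov decision process by a small one, and the quality of the answer depends on the weights with which states and actions are averaged. Iterative aggregation tries to find good weights along the way. The procedure of Mendelssohn [1982] does this for the linear program (LP) of d'Epenoux [1963], building on Zipkin [1980] and Vakhutinskii et al. [1979]. Its main result, Theorem 2.2 of that paper, claims global convergence to an optimal primal and dual pair. The argument uses exact penalty functions, closed point to set maps and a convergence theorem of Zangwill [1969].

That theorem cannot be proved at full strength, because it is false. The procedure never changes the proportions of the value vector within a block of states. Theorem 2.1 below gives a counterexample. I know of no earlier correction.

The main result of this paper, Theorem 2.2, determines the true limit of the procedure for fixed partitions under the original hypotheses, and shows that it is reached in finitely many iterations. The proof uses only LP duality, a comparison lemma and the convergence of bounded monotone sequences. Theorem 2.3 recovers the full original conclusion for a modified procedure.

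The limiting LP is an approximate linear program in the sense of Schweitzer and Seidmann [1985] and de Farias and Van Roy [2003]. Lakshminarayanan and Bhatnagar [2014] bound the error caused by averaging the constraints of such a program with fixed weights. The monotonicity argument below adapts the policy improvement argument of Howard [1960]. The closest result I know is that of Liu et al. [2023], who prove a statewise improvement bound and finite termination for projected policy gradient, a related update without state aggregation.

The modified procedure is assembled from known devices. Schweitzer et al. [1985] disaggregate one block at a time for a single policy, and Bertsekas and Castañon [1989] interleave aggregation with successive approximations. Testing a candidate by its residual is a standard safeguard. The dual step borrows from the exponential method of multipliers (Tseng and Bertsekas [1993]) and from statewise exponential weighting of actions (Even-Dar et al. [2009]).

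## 1. THE MODEL

There are $N$ states and $K$ actions. Action $k$ in state $i$ costs $c(i,k)\ge 0$ and leads to state $j$ with probability $p(i,j{:}k)$. The discount factor satisfies $0\le\beta<1$. Let $H$ be the matrix with rows indexed by the pairs $r=(i,k)$ and entries
$$H(r,j)=\delta_{ij}-\beta p(i,j{:}k).$$
Inequalities, maxima, absolute values and positive parts of vectors are taken componentwise, and $\mathbf 1$ is a vector of ones. The LP of the MDP and its dual are
$$\max\{\mathbf 1\cdot v: Hv\le c\},\qquad \min\{c\cdot u: H^{T}u=\mathbf 1,\ u\ge0\}.\tag{1.1}$$
It is classical (d'Epenoux) that the primal has a unique solution $\bar v$, and that it satisfies the optimality equation
$$\max_k\,(H\bar v-c)(i,k)=0\quad\text{for every } i.\tag{1.2}$$

Fix partitions $S_1,\dots,S_{N'}$ of the states and $A_1,\dots,A_{K'}$ of the actions. Call $S_n$ a *block* and $S_n\times A_l$ a *cell*, and put $R_n=S_n\times\{1,\dots,K\}$. Estimates $v^t,u^t$ define column weights and row weights:
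$$V^t(j,n)=\frac{v^t(j)}{\sum_{i\in S_n}v^t(i)}\quad(j\in S_n),\qquad 
\omega^t(r)=\frac{u^t(r)}{\sum_{s\in S_n\times A_l}u^t(s)}\quad(r\in S_n\times A_l),\tag{1.3}$$
with $V^t(j,n)=0$ for $j\notin S_n$.

Mendelssohn does not treat zero denominators. Here a block on which $v^t$ vanishes keeps its previous column weights. On a cell where $u^t$ vanishes, $\omega^t=0$, so that the cell imposes no constraint. The counterexample uses neither convention.

## 2. THE ALGORITHM AND ITS PROPERTIES

In this notation, Mendelssohn's procedure starts from $v^0>0$, $u^0>0$ and repeats four steps.

*Step (i).* Form the weights (1.3) and the matrix $B^t=HV^t$.

*Step (ii).* Solve the master problem
$$\text{Maximize } \mathbf 1\cdot z\quad\text{s.t.}\sum_{r\in S_n\times A_l}\omega^t(r)\,(B^tz-c)(r)\le0\quad\text{for all } n,l.\tag{2.1}$$
Let $z^{t+1},\lambda^{t+1}$ be optimal primal and dual solutions. Put $x^{t+1}(r)=\lambda^{t+1}(n,l)\,\omega^t(r)$ for $r\in S_n\times A_l$.

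*Step (iii).* Obtain $v^{t+1}$ on each block $S_n$ by solving
$$\text{Maximize }\sum_{i\in S_n}v(i)\quad\text{s.t.}\ \sum_{j\in S_n}H(r,j)v(j)\le z^{t+1}(n)B^t(r,n)\quad\text{for } r\in R_n.\tag{2.2}$$

*Step (iv).* Put $u^{t+1}=(x^{t+1}+Hv^{t+1}-c)^+$.

His theorem states that if $v^1,u^1$ are finite and nonnegative, then $(v^t,u^t)$ or a subsequence of it converges to an optimal pair for (1.1).

The first lemma is a standard fact about M-matrices (Berman and Plemmons [1979]).

**LEMMA 2.1.** *Let $M$ be a square matrix with nonpositive off-diagonal entries. If $Mh>0$ for some $h\ge0$, then $M^{-1}$ exists and is nonnegative.*

*Proof.* If $y\ge0$ and $y(n)=0$, then $(My)(n)\le0$. In particular $h>0$. Suppose $Md\ge0$, and let $\theta=\min_m d(m)/h(m)$ be attained at $n$. Taking $y=d-\theta h$ gives $\theta\,(Mh)(n)\ge(Md)(n)\ge0$, so $\theta\ge0$. Thus $Md\ge0$ implies $d\ge0$. Applied to $\pm d$, this shows that $M$ has trivial kernel. Applied to the columns of $M^{-1}$, it shows that they are nonnegative. ∎

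**LEMMA 2.2.** *Step (iii) has the unique solution $v^{t+1}=V^tz^{t+1}$. Consequently $V^{t+1}=V^t$.*

*Proof.* With $w=V^tz^{t+1}$, the constraints of (2.2) read $\sum_{j\in S_n}H(r,j)(w(j)-v(j))\ge0$. So $w$ is feasible. The rows belonging to any one action form a square matrix with nonpositive off-diagonal entries and row sums at least $1-\beta$. By Lemma 2.1 with $h=\mathbf 1$, every feasible $v$ satisfies $v\le w$ on $S_n$. Hence $v^{t+1}=w$, and substituting $w$ in (1.3) returns $V^t$. ∎

For Steps (i)–(iv) one may therefore write $V$ and $B$ without superscripts.

**THEOREM 2.1.** *There is an MDP with two states and one action, and a start satisfying Mendelssohn's hypotheses, for which Steps (i)–(iv) reach a fixed point that is neither primal nor dual optimal in (1.1).*

*Proof.* Let $\beta=1/2$, let all transition probabilities be $1/2$, and let $c=(1,3)$. Then
$$H=\begin{pmatrix}3/4&-1/4\\-1/4&3/4\end{pmatrix},$$
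and the unique optimal pair is $\bar v=(3,5)$, $\bar u=(2,2)$. Put both states in one block and take $v^0=u^0=(1,1)$, so that $V=(1/2,1/2)^T$ and $B=(1/4,1/4)^T$. The master problem maximizes $z$ subject to $z/4\le\omega^t\cdot c$. Its unique solutions are $z^{t+1}=4\,\omega^t\cdot c$ and $\lambda^{t+1}=4$. By Lemma 2.2 the iterates are:

| $t$ | $\omega^{t-1}$ | $z^t$ | $v^t$ | $x^t$ | $Hv^t-c$ | $u^t$ |
|---|---|---|---|---|---|---|
| 1 | (1/2, 1/2) | 8 | (4, 4) | (2, 2) | (1, −1) | (3, 1) |
| 2 | (3/4, 1/4) | 6 | (3, 3) | (3, 1) | (1/2, −3/2) | (7/2, 0) |
| ≥ 3 | (1, 0) | 4 | (2, 2) | (4, 0) | (0, −2) | (4, 0) |

The vectors $v^1,u^1$ are finite and positive. For all $t\ge3$, however, $v^t=(2,2)\ne\bar v$ and $u^t=(4,0)\ne\bar u$. ∎

*Comment.* The example also refutes Mendelssohn's Theorem 2.1, according to which every fixed point is optimal. His proof infers dual optimality from $u=(u+Hv-c)^+$. That equation gives primal feasibility and complementary slackness, but it does not give $H^Tu=\mathbf 1$. At the fixed point above, $H^Tu=(3,-1)$.

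Exact values do not cure the problem. In the same MDP take $v^0=\bar v$ and $u^0=(5,1)$. The master constraint is $z/6\le4/3$, so $z^1=8$, $\lambda^1=6$, $v^1=\bar v$ and $u^1=(5,1)\neq\bar u$. This fixed point survives any change to Step (iii) that still returns $\bar v$ here.

By Lemma 2.2, the iterates stay in the range of $V$. Since $\mathbf 1\cdot Vz=\mathbf 1\cdot z$, the restriction of the primal in (1.1) to that range, and its dual, are
$$\max\{\mathbf 1\cdot z: Bz\le c\},\qquad\min\{c\cdot u:B^Tu=\mathbf 1,\ u\ge0\}.\tag{2.3}$$
The main theorem says that these are the programs the procedure solves.

**THEOREM 2.2.** *Let $v^0,u^0>0$, and assume that the first master problem has an optimal solution. Then so does every later one. Whichever optimal solutions are chosen, $v^1\ge v^2\ge\cdots\ge0$. For all sufficiently large $t$, $v^t=V\hat z$, where $\hat z$ is the unique primal solution of (2.3), and $u^t$ is dual optimal in (2.3).*

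*Proof.* Suppose iteration $t\ge1$ has been completed. Put
$$g^t=Bz^t-c=Hv^t-c,\qquad e^t=u^t-x^t=\max(g^t,-x^t).$$
The superscript $t$ is omitted until part (iii). Dual feasibility and complementary slackness in the master problem give
$$x\ge0,\qquad B^Tx=\mathbf 1,\qquad\sum_{r\in R_n}x(r)g(r)=0\quad\text{for each } n.\tag{2.4}$$
In each row either $e(r)=g(r)$ or $g(r)<e(r)\le0$. Hence $|e|\le|g|$ and $e(r)g(r)\ge e(r)^2$. Since $u=x+e$, it follows from (2.4) that
$$\sum_{r\in R_n}u(r)g(r)\ \ge\ \varepsilon(n):=\sum_{r\in R_n}e(r)^2.\tag{2.5}$$
For $y\ge0$, let $M_y$ be the $N'\times N'$ matrix with $n$th row $\sum_{r\in R_n}y(r)B(r,\cdot)$. Its off-diagonal entries are nonpositive, because $B(r,m)\le0$ whenever $r\notin R_m$.

(i) *$z\ge0$ and $M_u^{-1}\ge0$.*

Since $M_x^T\mathbf 1=B^Tx=\mathbf 1$, Lemma 2.1 applied to $M_x^T$ gives $M_x^{-1}\ge0$. Since $Bz=g+c\ge g$, relations (2.4) and (2.5) give $M_xz\ge0$ and $M_uz\ge\varepsilon$. In particular $z\ge0$.

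Let $h=z+\eta M_x^{-1}\mathbf 1\ge0$, where $\eta>0$. If $\varepsilon(n)>0$, then $(M_uh)(n)>0$ for small $\eta$. If $\varepsilon(n)=0$, then $M_u$ and $M_x$ have the same $n$th row, so $(M_uh)(n)\ge\eta$. Thus $M_uh>0$ for small $\eta$, and Lemma 2.1 gives $M_u^{-1}\ge0$.

(ii) *The next master problem is solvable, and its feasible points lie below $z$.*

The zero vector is feasible because $c\ge0$. Let $z'$ be any feasible point. Multiplying each constraint by the total of $u$ on its cell and summing over $l$ gives $\sum_{r\in R_n}u(r)(Bz'-c)(r)\le0$. Subtracting this from (2.5) yields
$$M_u(z-z')\ge\varepsilon\ge0.\tag{2.6}$$
By (i), $z'\le z$. The problem is thus feasible and bounded, so it has optimal primal and dual solutions. By induction all iterations are defined, and $z^1\ge z^2\ge\cdots\ge0$. The same inequalities hold for $v^t=Vz^t$.

(iii) *The corrections $e^t$ tend to zero.*

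Let $\hat z=\lim z^t$ and $\hat g=B\hat z-c$. Then $d^t=z^t-z^{t+1}\to0$, and $e^t$ is bounded because $|e^t|\le|g^t|$. Summing the components of (2.6) with $z'=z^{t+1}$ and using $B^Tx^t=\mathbf 1$,
$$\|e^t\|_2^2\ \le\ u^t\cdot Bd^t=\mathbf 1\cdot d^t+e^t\cdot Bd^t\ \longrightarrow\ 0.$$

(iv) *The limit is optimal and is reached in finitely many iterations.*

From $g^t\le e^t\to0$ it follows that $\hat g\le0$, so $\hat z$ is feasible in (2.3). Suppose $\hat g(r)<0$. For large $t$, $e^t(r)\neq g^t(r)$, so $e^t(r)=-x^t(r)$. This means $u^t(r)=0$, and hence $x^{t+1}(r)=0$.

For all large $t$, therefore, $x^t$ vanishes wherever $\hat g\ne0$. By (2.4) and complementary slackness, $(\hat z,x^t)$ is an optimal pair for (2.3). Moreover,
$$\mathbf 1\cdot(z^t-\hat z)=x^t\cdot(g^t-\hat g)=0.$$
As $z^t\ge\hat z$, this forces $z^t=\hat z$, and then $u^t=(x^t+\hat g)^+=x^t$.

Finally, every $z'$ with $Bz'\le c$ is feasible in every master problem, so $z'\le\hat z$ by (ii). This proves uniqueness. ∎

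The theorem shows how much of the original claim survives.

**COROLLARY 2.1.**

(a) *Under the hypotheses of Theorem 2.2, $\bar v$ is a limit point of $\{v^t\}$ if and only if $\bar v$ is a multiple of $v^0$ on each block.*

(b) *If every block is a single state, then for every partition of the actions and every positive start, $(v^t,u^t)$ is optimal in (1.1) for all large $t$, and a subsequence converges to an optimal pair.*

(c) *If some block has two or more states and $\bar v$ is not identically zero on it, then Mendelssohn's conclusion fails on a nonempty open set of starts satisfying his hypotheses.*

*Proof.* The vector $V\hat z$ is the best feasible point of (1.1) in the range of $V$. It equals $\bar v$ exactly when $\bar v$ lies in that range. This proves (a).

Next, the first master problem is solvable whenever $Bh>0$ for some $h\ge0$. Indeed, zero is feasible, the constraints bound $M_{u^0}z$ from above as in (ii), and $M_{u^0}^{-1}\ge0$ by Lemma 2.1.

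In (b), take $S_n=\{n\}$. Then $B=H$ and $B\mathbf 1=(1-\beta)\mathbf 1>0$, so Theorem 2.2 applies, and (2.3) coincides with (1.1). A subsequence converges because the dual optimal set is compact: its points satisfy $u\ge0$ and $\mathbf 1\cdot u=N/(1-\beta)$.

In (c), the set $\{v^0>0:Hv^0>0\}$ is open and contains $\mathbf 1$. For each of its points, $h(n)=\sum_{i\in S_n}v^0(i)$ satisfies $Bh=Hv^0>0$. So Theorem 2.2 applies for every $u^0>0$, and $v^1,u^1$ are finite and nonnegative. Remove the proper subspace of vectors that are multiples of $\bar v$ on the given block, and apply (a). ∎

The Comment suggests changing both Steps (iii) and (iv) if states are to be aggregated. For $y\in\mathbb R^N$, let $Gy$ be the solution $v$ of
$$v(i)=\min_k\Big\{c(i,k)+\beta\sum_{j\in S_n}p(i,j{:}k)v(j)+\beta\sum_{j\notin S_n}p(i,j{:}k)y(j)\Big\},\quad i\in S_n,\ n=1,\dots,N'.\tag{2.7}$$
The right side is a contraction in $v$ in the maximum norm, so the solution exists and is unique. Like (2.2), system (2.7) splits into one small MDP with unequal row sums for each block.

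For a randomized policy $q$, that is, a probability vector $q(j,\cdot)$ for each state $j$, put
$$(F_qu)(j,k)=q(j,k)\Big(1+\beta\sum_{i,a}p(i,j{:}a)u(i,a)\Big).$$
The modified procedure retains Steps (i) and (ii) and continues as follows.

*Step (iii′).* Let $w=V^tz^{t+1}$, or $w=v^t$ if the master problem is undefined or has no optimal solution. Choose $y\in\{v^t,w\}$ to minimize $\|Gy-y\|_\infty$, and put $v^{t+1}=Gy$.

*Step (iv′).* With $g^{t+1}=Hv^{t+1}-c$, let $q^{t+1}(j,\cdot)$ be the probability vector proportional to $u^t(j,\cdot)\exp(g^{t+1}(j,\cdot))$. Put $u^{t+1}=F_{q^{t+1}}u^t$.

Step (iv′) keeps $u^t$ positive, so it is always defined.

**THEOREM 2.3.** *For any fixed partitions and any $v^0,u^0>0$, the whole sequence $(v^t,u^t)$ generated by the modified procedure converges to an optimal pair for (1.1). Moreover,*
$$\|v^t-\bar v\|_\infty\le\frac{\beta^t}{1-\beta}\,\|Gv^0-v^0\|_\infty\quad\text{for } t\ge1.$$

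*Proof.*

(i) *The values converge.*

By (1.2), $G\bar v=\bar v$. By (2.7),
$$\|Gy-Gy'\|_\infty\le\beta\max\big(\|Gy-Gy'\|_\infty,\ \|y-y'\|_\infty\big),$$
so $G$ is a contraction with modulus $\beta$. The choice of $y$ in Step (iii′) gives
$$\|Gv^{t+1}-v^{t+1}\|_\infty\le\beta\|Gy-y\|_\infty\le\beta\|Gv^t-v^t\|_\infty.$$
The stated bound follows from this and $\|v^t-\bar v\|_\infty\le\|v^t-Gv^t\|_\infty+\beta\|v^t-\bar v\|_\infty$.

(ii) *The policies converge.*

Let $\bar g=H\bar v-c\le0$. By induction, $q^t(j,\cdot)$ is proportional to $u^0(j,\cdot)\exp\big(\sum_{s=1}^tg^s(j,\cdot)\big)$. By (i), the series $\sum_s(g^s-\bar g)$ converges. The exponent therefore has a finite limit where $\bar g(j,k)=0$, and tends to $-\infty$ elsewhere. By (1.2), the first case occurs for some $k$ at every state $j$. Hence $q^t$ converges to a policy $q$ that vanishes wherever $\bar g<0$.

(iii) *The dual variables converge.*

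For every policy, the corresponding map $F$ preserves the nonnegative orthant and is a contraction with modulus $\beta$ in $\|\cdot\|_1$. Let $\bar u\ge0$ be the fixed point of $F_q$. Summing $\bar u=F_q\bar u$ over actions gives $H^T\bar u=\mathbf 1$. Also $\bar u$ vanishes wherever $\bar g<0$, so it is dual optimal by complementary slackness. Finally,
$$\|u^{t+1}-\bar u\|_1\le\beta\|u^t-\bar u\|_1+\|F_{q^{t+1}}\bar u-F_q\bar u\|_1.$$
The last term tends to zero and $\beta<1$, so $u^t\to\bar u$. ∎

## 3. CONCLUSION

Mendelssohn's convergence theorem is false as stated. With fixed partitions and under his hypotheses, his procedure removes the error of row aggregation in finitely many iterations and leaves the error of column aggregation unchanged. When only actions are aggregated, it therefore solves the MDP exactly.

The modified procedure converges for any fixed partitions. Its guarantee comes from the block subproblems, and the master problem only proposes candidates. No claim is made here that those candidates improve the rate of convergence.
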